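# Approximation thresholds for the network design problem with relays and a fixed number of demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network design problem with relays, edges and relays are bought so that every origin-destination pair has a route on which consecutive stops lie within a given reach. Routes may revisit nodes, and relay costs depend on the location. When all pairs in an undirected network share a source, some optimal design is known to be a tree. We ask what a second source changes, and determine the approximation threshold for every fixed pattern of demands. Stars and triangles admit a fully polynomial approximation scheme. For every other fixed pattern, a ratio of 2 is achievable in polynomial time and every smaller constant ratio is NP-hard. If the reach may be exceeded by any fixed percentage, then for any fixed number of pairs a design of at most the optimal cost can be found in polynomial time. For directed networks with one pair, positive integer lengths and a fixed integer reach $d\ge 3$, we show that the best ratio is $d-2$ unless P = NP.

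**Keywords:** Relay; Regenerator location; Network design; Approximation algorithm; Hardness of approximation

## 1. Introduction

An optical signal must be regenerated before it has travelled too far, and an electric vehicle must be recharged. The planner of such a network decides both which links to build and where to install the relays that restore the reach. Cabral et al. (2007) formulate this task as the network design problem with relays (NDR). Exact integer programming methods are developed by Yıldız et al. (2018) and Leitner et al. (2019). The directed version (DNDR) is treated by Li et al. (2012) and Leitner et al. (2020), and Laporte and Pascoal (2011) study minimum cost paths with relays.

A route may leave its course to visit a relay and return over edges that have already been paid for. In spite of this, Yıldız et al. (2018) prove that an undirected instance with a common source has an optimal design that is a tree. They also show that in a directed network even one route may need a cycle. We ask how much computational difficulty appears once the tree property is lost.

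NDR contains the Steiner tree problem, so we isolate the effect of relays by fixing the number of origin-destination (OD) pairs. The related problems are then easy. Without a reach limit, an optimal design can be found in polynomial time in undirected networks (Dreyfus and Wagner, 1971) and in directed ones (Feldman and Ruhl, 2006). With a reach limit and no relays, NDR is the shallow-light Steiner network problem. For this problem Babay et al. (2018) give a fully polynomial approximation scheme (FPTAS) for any fixed number of pairs, and theirs is the closest earlier algorithmic result. Recent work on length-constrained design in planar networks (Chekuri and Jain, 2026; Hershkowitz et al., 2026) also concerns routes without relays.

In this study we show that relays lead to a different classification. For undirected networks with a fixed number $k$ of pairs, we prove the following.

- If the pairs form a star or a triangle, NDR has an FPTAS (Theorem 1).
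- For every pattern of pairs, NDR has a 2-approximation (Theorem 2). Serving the pairs separately would only guarantee a ratio close to $k$.
- For every pattern other than a star or a triangle, any constant ratio below 2 is NP-hard, even with unit lengths (Theorem 4). Two disjoint pairs suffice.
- If the reach may be multiplied by $1+\delta$, a design of at most the optimal cost can be found in time $(n/\delta)^{O(k^2/\delta)}$ on $n$ nodes (Theorem 3). Under the Exponential Time Hypothesis (ETH), the dependence of the exponent on $\delta$ is optimal up to a logarithmic factor (Corollary 2).

The hardness result needs relay costs that vary widely between locations. When they are positive and within a fixed ratio of each other, there is an approximation scheme for every fixed $k$ (Corollary 1). For DNDR with one pair, positive integer lengths and a fixed integer reach $d\ge3$, the threshold is $d-2$ (Theorem 5).

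The factor 2 has a simple origin. Every design can be reduced to a forest that connects relays and at most $2k$ short paths that serve the terminals. The two parts can be optimized separately, but they may share almost all of their costly edges, and finding this overlap is hard. To prove so we adapt the construction of Khodaverdian et al. (2016) for temporal Steiner networks. A similar device is used by Belgi and Nutov (arXiv:2111.04011). In a temporal network each demand is given its own graph. Here all demands use the same graph, and the reach alone has to keep them on their intended edges.

## 2. Definitions and notation

The network is an undirected graph $G=(V,E)$ with $n$ nodes, edge lengths $l_e$, edge costs $c_e$ and relay costs $h_i$, all nonnegative rationals. We also allow $h_i=\infty$, which forbids a relay at $i$. The reach is $d>0$, and we assume $l_e\le d$ for all $e$. There are $k$ OD pairs, each consisting of two distinct nodes called *terminals*. The *demand graph* $H$ has the terminals as nodes and the pairs as edges. It has no two disjoint edges exactly when it is a star or a triangle.

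A *design* $\langle R,T\rangle$ consists of relays $R\subseteq V$ and edges $T\subseteq E$, and costs $h(R)+c(T)$. Distances in $(V,T)$ are denoted by $\operatorname{dist}_T$. A *route* from $s$ to $t$ is a sequence of *stops* $s=v_0,\dots,v_m=t$ such that $v_1,\dots,v_{m-1}\in R$ and $\operatorname{dist}_T(v_{i-1},v_i)\le d$ for all $i$. Two consecutive stops form a *hop*. We may assume that no stop is repeated. The first and last hops of a route are its *access hops*, and the others are its *trunk hops*. Two relays are *equivalent* if a route joins them, which partitions $R$ into *classes*.

A design is *feasible* if every OD pair has a route. It is *$\delta$-feasible* if this holds with reach $(1+\delta)d$. We assume that a feasible design of finite cost exists and write OPT for the least such cost. The *cycle rank* $\gamma(T)$ is the least number of edges whose removal turns $T$ into a forest. The least cost of a feasible design with $\gamma(T)\le g$ is denoted by $\mathrm{OPT}_g$.

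Within a given design we break ties between paths by adding distinct infinitesimal powers of two to the edge lengths. The resulting unique shortest paths are called *canonical*. Subpaths of canonical paths are canonical, so two canonical paths are disjoint or meet in a single subpath.

Let $\rho(v)=\operatorname{dist}_T(v,R)$. The canonical paths to the set $R$ form the *Voronoi forest* $F$, in which each tree contains exactly one relay, its root. An edge $\{u,v\}\in T$ is *short* if
$$\rho(u)+l_{uv}+\rho(v)\le d. \tag{1}$$
Every edge on a path of length at most $d$ between two relays is short.

Running times omit a factor polynomial in the size of the input, and $0<\varepsilon,\delta\le1$ throughout.

## 3. Approximating NDR

In this section we first show how designs can be reduced to parts with few cycles. We then give an algorithm for designs of bounded cycle rank and derive the approximation results from it.

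### 3.1. Properties of NDR solutions

The first lemma uses the Voronoi construction of Mehlhorn (1988).

**Lemma 1.** *For every design $\langle R,T\rangle$ there is a forest $B\subseteq T$ such that $\operatorname{dist}_B(v,R)=\rho(v)$ for all $v$, and equivalent relays remain equivalent in $\langle R,B\rangle$.*

**Proof.** Start with $F$ and add short edges for as long as this can be done without closing a cycle. The resulting forest $B$ preserves distances to $R$. By (1), each added edge creates a hop between the roots of the two Voronoi trees that it joins. Hence all relays in a component of $B$ are equivalent in $\langle R,B\rangle$. By maximality, the ends of every short edge lie in one component of $B$. The same then holds for any two relays within distance $d$ in $T$. □

Given a feasible design and one route for each pair, we call the canonical paths of the access hops *access paths* and denote their union by $A$. The next lemma gives $\gamma(A)\le 2k^2$. Consistently chosen shortest paths are used in the same way by Babay et al. (2018).

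**Lemma 2.** *If the intersection of a path $P$ with a graph $Y$ has $j\ge1$ components, then $\gamma(Y\cup P)\le\gamma(Y)+j-1$. A union of $m$ canonical paths has cycle rank at most $\binom m2$.*

**Proof.** Adding $P$ brings $j-1$ more new edges than new nodes and creates no new component. A path disjoint from $Y$ does not change the cycle rank. For the second statement, add the paths one at a time. Each meets each earlier path in at most one subpath. □

**Lemma 3.** *If $H$ is a star, then $\mathrm{OPT}=\mathrm{OPT}_0$. If $H$ is a triangle, then $\mathrm{OPT}=\mathrm{OPT}_{303}$.*

The first statement is Theorem 1 of Yıldız et al. (2018), for which Lemma 1 gives a short proof. We have not tried to reduce the constant in the second.

**Proof.** Let $\langle R,T\rangle$ be optimal. Suppose that $H$ is a star with centre $s$. Discard the relays that have no route from $s$, regard $s$ as a relay, and apply Lemma 1. In the resulting forest all relays are equivalent and every terminal is within $d$ of one of them. No route from $s$ needs to stop at $s$ again, so the extra relay is unnecessary.

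Now let $H$ be a triangle. If some class $C$ is within distance $d$ of all three terminals, then Lemma 1 applied to $\langle C,T\rangle$ gives a feasible forest. Assume that there is no such class, and choose for each pair a route with the fewest stops.

Let $\pi$ be one of these routes and let $z$ be a stop of any of the three. We claim that at most four trunk hops of $\pi$ have an end within distance $d$ of $z$. If $z$ is a stop of $\pi$, then by minimality only $z$ and its neighbours on $\pi$ can be that close, and the claim follows. Otherwise $z$ is the third terminal or an intermediate stop of another route. If an intermediate stop of $\pi$ were within $d$ of $z$, its class would be within $d$ of all three terminals. So in this case there is no such hop.

Call the canonical paths of the trunk hops *trunk paths*. A node shared by an access path and a trunk path is within $d/2$ of an end of each. By the claim, each of the at most six access paths meets at most $2\cdot3\cdot4=24$ trunk paths.

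Let $Y$ be the union of the trunk paths, and let $B$ be the forest given by Lemma 1 for $\langle R,Y\rangle$. Then $\langle R,A\cup B\rangle$ is feasible. An edge of $B\setminus A$ that touches $A$ is one of the at most two edges by which some trunk path leaves its intersection with some access path. There are at most $2\cdot6\cdot24=288$ such edges. Deleting them leaves $A$ and a forest that is node-disjoint from $A$. Hence $\gamma(A\cup B)\le\binom62+288=303$. □

For two disjoint pairs no such bound exists, as Section 4 will show. A small extension of the reach restores it for every demand graph. The proof attaches shortest paths at regularly spaced points, an idea familiar from shallow-light trees (Khuller et al., 1995).

**Lemma 4.** *For every feasible design $\langle R,T\rangle$ there is a set $T'\subseteq T$ such that $\langle R,T'\rangle$ is $\delta$-feasible and $\gamma(T')\le 34k^2/\delta$.*

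**Proof.** The function $\rho$, the forest $F$ and the short edges refer to $\langle R,T\rangle$ throughout. On each access path, group the nodes by the value of $\lfloor 4x/(\delta d)\rfloor$, where $x$ is the distance from one end. Choose one node of each group as a *portal*. The set $W$ of portals has size at most $10k/\delta$, and every node of $A$ is within $\delta d/4$ of a portal along $A$.

For each portal with finite $\rho$, add to $A$ its path to the root in $F$. Call the result $A_1$. Each new path meets each access path in at most one subpath, and meets the earlier new paths in at most one final segment. By Lemma 2,
$$\gamma(A_1)\le 2k^2+2k|W|. \tag{2}$$

Next, for each node of $F$ that is neither a relay nor a node of $A_1$, add the edge to its parent. If this is done in order of depth, every added edge attaches a previously isolated node. The resulting graph $A_2$ therefore satisfies $\gamma(A_2)=\gamma(A_1)$, and every relay outside $A_1$ is the only relay in its component of $A_2$. Moreover,
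$$\operatorname{dist}_{A_2}(v,R)\le\rho(v)+\delta d/2\qquad\text{for all }v. \tag{3}$$
To see this, assume that $\rho(v)$ is finite. If $v$ is on $A$ and $w$ is its portal, the left side is at most $\delta d/4+\rho(w)\le\rho(v)+\delta d/2$. If $v$ is on the path from a portal to its root, the left side equals $\rho(v)$. Any other node follows $F$ until it reaches $R$ or $A_1$.

Let $r(v)$ be a relay nearest to $v$ in $A_2$, with $r(v)=v$ for $v\in R$. Write $\approx$ for equivalence of relays in the current graph under reach $(1+\delta)d$. Starting from $A_2$, scan the short edges $\{u,v\}$ and add one whenever $r(u)\not\approx r(v)$. By (1) and (3), the addition makes $r(u)\approx r(v)$. In the final graph $T'$ this relation holds for every short edge, and hence for the two ends of every trunk hop. Since $A\subseteq T'$, the design is $\delta$-feasible.

It remains to count the cycles closed during the scan. Let $\Phi\ge0$ be the number of $\approx$-classes minus the number of components that contain a relay. The relays on one access path are equivalent, and the path from a portal to its root contains one relay. So initially $\Phi\le 2k+|W|$. Every added edge reduces the number of classes. If it joins two components, $\Phi$ does not increase, and if it closes a cycle, $\Phi$ decreases. With (2) we obtain
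$$\gamma(T')\le 2k^2+2k|W|+2k+|W|\le 34k^2/\delta. \qquad\square$$

### 3.2. Designs with few cycles

A design with few cycles may still have many relays, each on its own side branch. We show that such a design can be assembled from a few members of a catalogue of polynomial size.

**Proposition 1.** *Let $g\ge0$ be an integer with $\mathrm{OPT}_g<\infty$.*

*(i) If all lengths, or all finite costs, are integers bounded by $M\ge1$, a feasible design of cost at most $\mathrm{OPT}_g$ can be found in time $(nM)^{O(k+g)}$.*

*(ii) For arbitrary data, a feasible design of cost at most $(1+\varepsilon)\mathrm{OPT}_g$ can be found in time $(n/\varepsilon)^{O(k+g)}$.*

**Proof.** One walk *dominates* another if it has the same ends and is neither longer nor more expensive. Suppose that the lengths or the costs in a digraph are bounded integers. The usual dynamic program over the integral criterion then computes a set of paths that dominates all walks, in time polynomial in the size of the digraph and the bound (see Hassin, 1992).

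*The catalogue.* Let $\mathcal P$ be such a set for $G$, including the paths without edges. For $p\in\mathcal P$, write $o(p)$ for its first node and $\hat c(p)$ for $c(p)$ plus the relay cost of its last node.

Define a digraph $\Gamma$ whose nodes are the paths $p\in\mathcal P$ with $\hat c(p)<\infty$. It has an arc from $p$ to $p'$ for every $\sigma\in\mathcal P$ that leads from $o(p)$ to $o(p')$ and satisfies
$$l(p)+l(\sigma)+l(p')\le d.$$
This arc has length $l(\sigma)$ and cost $c(\sigma)+\hat c(p')$.

A walk $p_0,\sigma_1,p_1,\dots,\sigma_m,p_m$ in $\Gamma$ with $m\ge1$ defines a *comb*. The comb consists of $\sigma_1,\dots,\sigma_m$, the paths $p_1,\dots,p_{m-1}$, and relays at the last nodes of $p_1,\dots,p_{m-1}$. It has three properties:

- Its cost is at most the cost of the walk minus $\hat c(p_m)$.
- It connects $o(p_0)$ to $o(p_m)$ within the length of the walk.
- Together with $p_0$ and $p_m$, it provides a route between the last nodes of these two paths.

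The catalogue contains all permitted single relays, all members of $\mathcal P$, and the combs of a dominating set of paths in $\Gamma$. Its size is $(nM)^{O(1)}$. The algorithm examines all unions of at most $27(4k+g)$ members and returns the cheapest feasible one. We show that some feasible union costs at most $\mathrm{OPT}_g$.

*Feet and links.* Let $\langle R,T\rangle$ attain $\mathrm{OPT}_g$. Fix a route for each pair and mark the ends of its access hops. Discard the components without marked nodes, then repeatedly delete unmarked nodes of degree one. Let $S$ be the remaining graph. Each node $v$ of $S$ carries a pendant tree $T_v$, which may consist of $v$ alone.

Call $v$ a *foot* if $T_v$ contains a relay at distance $\rho(v)$ from $v$. The path from $v$ to one such relay is the *spur* of $v$, and we take it to have no edges if $v\in R$. A *link* is a path $\sigma$ in $S$ between distinct feet $u$ and $v$ that has no interior foot and satisfies
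$$\rho(u)+l(\sigma)+\rho(v)\le d. \tag{4}$$

We claim that any two equivalent marked relays are joined by a sequence of links. Consider a node $w$ of $S$ with finite $\rho(w)$. A relay nearest to $w$ lies in some tree $T_{f(w)}$ and is also nearest to $f(w)$. So $f(w)$ is a foot and
$$\rho(w)=\operatorname{dist}_T(w,f(w))+\rho(f(w)).$$
We take $f(w)=w$ when $w$ is a foot. If a hop joins relays in distinct trees $T_w$ and $T_{w'}$, then $\rho(w)+\operatorname{dist}_T(w,w')+\rho(w')\le d$. Hence a shortest path from $f(w)$ to $f(w')$ satisfies (4). By the triangle inequality, so does each part of this path between consecutive feet. Applying this to the successive hops of a route proves the claim.

*Sections.* Let $a\le4k$ be the number of marked nodes and $b$ the number of unmarked nodes of degree at least three in $S$. These nodes cut $S$ into $\tau$ paths and cycles, called *threads*. From $\tau\le a+b+g$ and $3b\le2\tau$ we get $b\le2(a+g)$ and $\tau\le3(a+g)$.

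The *key nodes* are these $a+b$ nodes together with the first and last interior foot of every thread. They cut $S$ into *sections*. There are at most $9(a+g)$ key nodes and at most $9(a+g)$ sections. A section with an interior foot has two distinct feet as its ends. We call such a section *full* if all its parts between consecutive feet are links.

*Replacement.* For each foot $v$, choose $p_v\in\mathcal P$ dominating its spur. We select the following members of the catalogue.

1. For each foot $v$ that is a key node, take $p_v$ and the relay at its last node.
2. For each full section, with ends $u$ and $v$, replace its links by dominating members of $\mathcal P$. This gives a walk from $p_u$ to $p_v$ in $\Gamma$. Take the comb of a path that dominates this walk. It costs no more than the section together with its interior spurs and their relays.
3. For every other section, take a dominating member of $\mathcal P$.

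These are at most $27(a+g)$ members. The parts of the design that they replace have no edge or relay in common, so their union costs at most $\mathrm{OPT}_g$.

Distances between key nodes have not increased and the marked relays are retained. Hence all access hops survive. The first and last intermediate stops of a route are joined by a sequence of links, and we choose one that repeats no foot. At a foot that is not a key node, links can only lead to the two neighbouring feet of its section. The sequence therefore splits into full sections and single links between key nodes. A full section is bridged by its comb. A single link between key nodes $u$ and $v$ gives, by (4), a hop between the last nodes of $p_u$ and $p_v$. The union is thus feasible, which proves (i).

For (ii), let $N=|V|+|E|$. Try all values $w$ for the largest cost of an edge or relay in a design attaining $\mathrm{OPT}_g$, and forbid everything more expensive. If $w=0$, apply (i) directly. Otherwise round all costs down to multiples of $\varepsilon w/N$ and apply (i) with $M=\lceil N/\varepsilon\rceil$. For the correct $w$, the total rounding error is at most $\varepsilon w\le\varepsilon\,\mathrm{OPT}_g$. □

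### 3.3. Approximation algorithms

**Theorem 1.** *If the demand graph is a star or a triangle, NDR has a $(1+\varepsilon)$-approximation running in time $(n/\varepsilon)^{O(k)}$.*

**Proof.** Combine Lemma 3 with Proposition 1(ii). □

**Theorem 2.** *NDR has a 2-approximation running in time $n^{O(k^2)}$.*

**Proof.** Fix an optimal design $\langle R,T\rangle$ and a route for each pair. For each route, guess either that it is a single hop or its first and last intermediate stops. There are at most $(n^2+1)^k$ guesses. Let $R_0$ be the set of guessed stops, and form two instances.

In the first, relays are forbidden and the OD pairs are the access hops. In the second, relays in $R_0$ are free, and each route whose first and last intermediate stops differ contributes these two stops as an OD pair. The union of $R_0$ with feasible designs for both instances is feasible for the original instance.

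For the correct guess, $\langle\emptyset,A\rangle$ is feasible for the first instance and has cycle rank at most $2k^2$. The design $\langle R,B\rangle$ of Lemma 1 is feasible for the second and has cycle rank zero. Proposition 1(ii), with $g=2k^2$ and $g=0$, yields total cost at most
$$h(R_0)+(1+\varepsilon)\bigl(c(A)+c(B)+h(R\setminus R_0)\bigr)\le 2(1+\varepsilon)\mathrm{OPT}.$$

To remove $\varepsilon$, also guess the most expensive edge or relay of the optimal design. Its cost $w$ is at least $\mathrm{OPT}/N$, where $N=|V|+|E|$. Make this item free and run the above algorithm with $\varepsilon=1/(2N)$. The true cost of the result is at most
$$w+(2+1/N)(\mathrm{OPT}-w)\le 2\,\mathrm{OPT}. \qquad\square$$

**Theorem 3.** *For NDR, a $\delta$-feasible design of cost at most OPT can be found in time $(n/\delta)^{O(k^2/\delta)}$.*

**Proof.** Let $\theta=\delta d/(2n)$. Replace each length by the integer $\lfloor l_e/\theta\rfloor\le2n/\delta$ and the reach by $(1+\delta/2)d/\theta$. Lemma 4, applied with $\delta/2$ to an optimal design, gives a feasible design for the rounded instance with cost at most OPT and cycle rank at most $68k^2/\delta$. Proposition 1(i) finds a feasible design for that instance that is no more expensive. Each of its hops is realized by a path with fewer than $n$ edges, whose true length is at most $(1+\delta/2)d+n\theta=(1+\delta)d$. □

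In the benchmark instances of Cabral et al. (2007), relay costs differ by a factor of at most two. For such data the reach need not be extended.

**Corollary 1.** *Fix $k$ and $\kappa\ge1$. NDR has a polynomial-time approximation scheme on instances with $0<h_{\min}\le h_i\le\kappa h_{\min}$ for all $i\in V$.*

**Proof.** Let $m=\lceil2k\kappa/\varepsilon\rceil$ and $g=\binom{2k+m}{2}$. If an optimal design has at most $m$ relays, then at most $m$ hops suffice to keep every class connected. Their canonical paths together with $A$ give a feasible design, whose cycle rank is at most $g$ by Lemma 2. If there are more than $m$ relays, then installing relays at all terminals costs at most $\varepsilon\,\mathrm{OPT}$, after which Lemma 1 gives a feasible forest. In both cases $\mathrm{OPT}_g\le(1+\varepsilon)\mathrm{OPT}$, and Proposition 1(ii) applies. □

## 4. Hardness of NDR

In this section we show that the ratio in Theorem 2 is best possible for every demand graph not covered by Theorem 1.

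### 4.1. Rules and chains

A Label Cover instance is a bipartite graph with a set $X_e$ of admissible label pairs for each edge $e$. A labelling of the nodes *satisfies* $e$ if it gives the ends of $e$ an admissible pair. For every fixed $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can be satisfied (Arora et al., 1998; Raz, 1998).

We use this result in the following form. Given disjoint finite sets $X_1,\dots,X_q$, a *selection* contains one element from each set. A *rule* groups the sets into *blocks* and gives each element a colour. A selection *obeys* the rule if, within each block, the selected elements have the same colour. The next lemma is a version of the multi-prover gap used by Feige (1998) and Khodaverdian et al. (2016), and we include its proof for completeness.

**Lemma 5.** *Fix $m\ge2$ and $\eta>0$. Given $q$ sets and $m$ rules, each obeyed by some selection, it is NP-hard to distinguish the following cases.*

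*(a) One selection obeys all the rules.*

*(b) For all $i\ne j$, a selection obeying rule $i$ and a selection obeying rule $j$ share at most $\eta q$ elements.*

**Proof.** Take a Label Cover instance, and consider tuples of its edges with one coordinate for each pair $(i,j)$ with $1\le i<j\le m$. For each tuple, create a separate copy of the product of the corresponding sets $X_e$. Rule $i$ sees the left side of each coordinate $(i,j)$ and the right side of each coordinate $(j,i)$, and ignores the other coordinates. It groups the sets by the nodes that it sees and colours the elements by the labels that it sees.

A labelling that satisfies all edges gives case (a). In particular, we can reject at once if some rule is obeyed by no selection, which is easy to test.

Suppose that no labelling satisfies more than a fraction $\eta$ of the edges. Take selections obeying rules $i<j$, and fix the edges in all coordinates except $(i,j)$. In that coordinate, the left label of the first selection depends only on the left node, and the right label of the second depends only on the right node. These labels satisfy every edge at which the selections agree. Averaging over the fixed coordinates gives case (b). □

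Represent each element $x$ by an *element edge* $\{x^-,x^+\}$ of length 1 and cost 1. For each rule we build a *chain* on these edges. Order the sets so that every block is consecutive, and create *junctions* at levels $0,\dots,q$. Level $i$ has one junction per colour if the $i$th and $(i+1)$st sets are in the same block. Every other level, including levels $0$ and $q$, has a single junction that serves all colours.

For an element $x$ of the $i$th set, an *entry connector* joins the junction of its colour at level $i-1$ to $x^-$. An *exit connector* joins $x^+$ to the junction of its colour at level $i$. Connectors cost nothing. The element edge and its two connectors form a *passage*. Different chains share only the element edges and their ends.

A chain consists of blocks in series. Each block consists of parallel strands, one per colour, and each strand is a series of bundles of parallel passages. Consequently:

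$(*)$ *The passages of a set $Z$ of elements connect the two ends of a chain if and only if $Z$ contains a selection obeying its rule.*

### 4.2. Two disjoint pairs

**Theorem 4.** *Let $H$ be a fixed demand graph with two disjoint edges. For every fixed $\varepsilon>0$, it is NP-hard to approximate NDR with demand graph $H$ within $2-\varepsilon$, even with unit lengths and edge costs in $\{0,1\}$.*

**Proof.** Take an instance of Lemma 5 with $m=2$ and build both chains. Let $\{s_1,t_1\}$ and $\{s_2,t_2\}$ be disjoint edges of $H$, and put $d=6q+1$.

- The connectors of chain 1 have length 1. Its last junction is $t_1$, and $s_1$ is attached to its first junction by a free edge of length $3q+1$.
- The connectors of chain 2 have length $3q$. Its first and last junctions are $s_2$ and $t_2$.
- The remaining terminals are new nodes. Every other OD pair is joined by a free *direct edge* of length $d$.
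- Relays are free at the junctions of chain 2 other than $s_2$ and $t_2$. Everywhere else they cost $2q$.

We claim that
$$\mathrm{OPT}=\min|Z_1\cup Z_2|, \tag{5}$$
where $Z_i$ ranges over the selections obeying rule $i$.

Given $Z_1$ and $Z_2$, buy their element edges and everything free. Chain 1 then contains a path from $s_1$ to $t_1$ of length $(3q+1)+3q=d$. Every passage of chain 2 has length $d$, so $s_2$ has a route to $t_2$. The direct edges serve the other pairs.

The right side of (5) is at most $2q$, so for the converse it suffices to consider a feasible design of cost below $2q$. Such a design has only free relays. A hop that uses a direct edge consists of that edge alone, and neither of its ends is a relay. The direct edges are therefore of no use to the two distinguished pairs, and we ignore them.

The distance from $s_1$ to any junction of chain 2 is at least $(3q+1)+1+3q>d$. Hence $s_1$ reaches $t_1$ in a single hop that avoids these junctions. By $(*)$, the design contains a selection obeying rule 1.

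Every hop of the route from $s_2$ to $t_2$ joins two distinct junctions of chain 2. It begins and ends with connectors of length $3q$, which leaves length at most 1 between them. Each node $x^\pm$ meets only one such connector, so the middle part is a single edge between two nodes of this kind, that is, an element edge. Every hop is thus a passage of chain 2. By $(*)$, the design contains a selection obeying rule 2, and (5) follows.

By (5), OPT equals $q$ in case (a) and is at least $(2-\eta)q$ in case (b). Choosing $\eta<\varepsilon$ gives the gap. To obtain unit lengths, subdivide the longer edges, all of which are free, and give the new nodes relay cost $2q$. □

If every set $X_i$ is a singleton and $H$ consists of two disjoint edges, every optimal design contains two paths that meet in exactly $q$ disjoint edges. Its cycle rank is at least $q-1$, so Lemma 3 does not extend to two disjoint pairs.

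The reach in this construction is only linear in $q$, which has a further consequence.

**Corollary 2.** *Assuming ETH, there is no function $f$ such that a $\delta$-feasible design of cost at most OPT can be found in time $f(\delta)\,n^{o(\delta^{-1}/\log\delta^{-1})}$, even for two pairs.*

**Proof.** In Partitioned Subgraph Isomorphism, each node of a pattern graph must be mapped into its own class of host nodes so that pattern edges map to host edges. Marx (2010) proves that, under ETH, this problem has no algorithm with running time $f(p)\,n^{o(p/\log p)}$, where $p$ is the number of pattern edges.

Write such an instance as Label Cover. Put the pattern edges on the left, labelled by host edges between the appropriate classes, and the pattern nodes on the right, labelled by host nodes. Each of the $q=2p$ incidences requires its two labels to be consistent. Apply the constructions of Lemma 5 and Theorem 4 with $m=2$. By (5), the instance has a solution exactly when $\mathrm{OPT}=q$. All lengths are integers, so for $\delta=1/(d+1)=1/(12p+2)$ every $\delta$-feasible design is feasible. The supposed algorithm would therefore compute OPT, contradicting the bound of Marx. □

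## 5. Approximating DNDR

In DNDR, distances and routes follow the directions of the arcs. As in Yıldız et al. (2018), a route may revisit nodes and each arc is paid for once. Their example of a directed route with a cycle passes through an arc a second time with more of its reach remaining. The next result shows how often this can happen, and that the resulting savings are hard to find.

**Theorem 5.** *Fix an integer $d\ge3$. DNDR with one OD pair, positive integer lengths and reach $d$ has a polynomial-time $(d-2)$-approximation. For $d\ge4$ and every fixed $\varepsilon>0$, a ratio of $d-2-\varepsilon$ is NP-hard, even with unit lengths.*

**Proof.** Let the pair be $(s,t)$. For the upper bound we compute a minimum cost path with relays, paying for every traversal. Use states $(v,x)$, where $x\in\{0,\dots,d\}$ is the distance travelled since the last stop. An arc $(u,v)$ leads from $(u,x)$ to $(v,x+l_{uv})$ at cost $c_{uv}$, and a stop leads from $(v,x)$ to $(v,0)$ at cost $h_v$. A cheapest path from $(s,0)$ to a state of $t$ gives a feasible design of no greater cost.

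In an optimal design, consider the walks from $s$ to $t$ that respect the reach when they stop at every relay they visit. Take one with the fewest arcs. It visits $s$, $t$ and each relay at most once, and never leaves a node twice with the same value of $x$. An arc that is used more than once thus has both ends outside $R\cup\{s,t\}$. Each of its traversals is preceded and followed by another arc of the same hop, so it starts with $1\le x\le d-2$. No arc is used more than $d-2$ times, and the cheapest path costs at most $(d-2)\mathrm{OPT}$.

For the lower bound, take an instance of Lemma 5 with $m=d-2$. Build the $m$ chains and orient every passage from its lower level to its higher level. In chain $j$, give entry connectors length $m+1-j$ and exit connectors length $j$. For $j<m$, add a free *transfer arc* of length $d$ from the last junction of chain $j$ to the first junction of chain $j+1$. Let $s$ be the first junction of chain 1 and $t$ the last junction of chain $m$. Relays are free at junctions and cost $mq$ elsewhere.

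Every passage has length $d$. Hence selections $Z_1,\dots,Z_m$ obeying the respective rules give a feasible design of cost $|Z_1\cup\dots\cup Z_m|\le mq$.

Conversely, take a feasible design of cost below $mq$. We may assume that its relays are exactly the junctions and that its route stops at every junction it passes. Each hop is then a transfer arc, or enters an element arc from some chain $j$ and leaves it into some chain $j'$. A hop of the second kind has length
$$(m+1-j)+1+j'=d+j'-j,$$
so $j'\le j$. Thus the route can move to a higher chain only by a transfer arc, and it must reach the last junction of every chain.

When the route first reaches the last junction of chain $j$, it has not yet visited a higher chain. Its current stay in chain $j$ therefore began at the first junction and has used only passages of that chain. By $(*)$, the design contains a selection obeying rule $j$.

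It follows that $\mathrm{OPT}=\min|Z_1\cup\dots\cup Z_m|$. This equals $q$ in case (a) and is at least $\bigl(m-\binom m2\eta\bigr)q$ in case (b). Taking $\eta$ small gives the gap. Subdividing the longer arcs, with relay cost $mq$ at the new nodes, gives unit lengths. □

With unit lengths and $d=4$, an extension of the reach by less than a quarter changes nothing. Theorem 3 therefore has no directed analogue unless P = NP, even for one pair.

## 6. Conclusion

This study determines the approximation threshold of undirected NDR for every fixed demand graph. Unless P = NP, it is 1 for stars and triangles and 2 for all other graphs. The difficulty comes from edges shared between a long route that stops at many relays and a short path whose origin cannot reach them. It disappears if the reach can be extended by any fixed percentage, and an approximation scheme also exists when relay costs are positive and comparable. In directed networks a single route can share arcs with itself, which gives the threshold $d-2$ for positive integer lengths and a fixed integer reach $d\ge3$.

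The undirected algorithms rely on enumeration and are not meant to compete with branch-and-price in practice. Lemma 4 does suggest a computational direction. With a small tolerance on the reach, the search can be restricted to forests with $O(k^2/\delta)$ additional edges, so tree formulations may be useful beyond the single-source case. We leave open whether the threshold of 2 persists in planar networks.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. J. ACM 45 (3), 501–555.

Babay, A., Dinitz, M., Zhang, Z., 2018. Characterizing demand graphs for the (fixed-parameter) shallow-light Steiner network problem. arXiv:1802.10566.

Belgi, A., Nutov, Z. Activating $k$ disjoint $st$-paths in $n^{O(k)}$ time. arXiv:2111.04011, revised version.

Cabral, E.A., Erkut, E., Laporte, G., Patterson, R.A., 2007. The network design problem with relays. Eur. J. Oper. Res. 180 (2), 834–844.

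Chekuri, C., Jain, R., 2026. Length-constrained network design in planar digraphs. arXiv:2607.25811.

Dreyfus, S.E., Wagner, R.A., 1971. The Steiner problem in graphs. Networks 1 (3), 195–207.

Feige, U., 1998. A threshold of ln n for approximating set cover. J. ACM 45 (4), 634–652.

Feldman, J., Ruhl, M., 2006. The directed Steiner network problem is tractable for a constant number of terminals. SIAM J. Comput. 36 (2), 543–561.

Hassin, R., 1992. Approximation schemes for the restricted shortest path problem. Math. Oper. Res. 17 (1), 36–42.

Hershkowitz, D.E., Huang, R.Z., Jain, R., Korimilli, M., 2026. A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201.

Khodaverdian, A., Weitz, B., Wu, J., Yosef, N., 2016. Steiner network problems on temporal graphs. arXiv:1609.04918.

Khuller, S., Raghavachari, B., Young, N., 1995. Balancing minimum spanning trees and shortest-path trees. Algorithmica 14 (4), 305–321.

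Laporte, G., Pascoal, M.M., 2011. Minimum cost path problems with relays. Comput. Oper. Res. 38 (1), 165–173.

Leitner, M., Ljubić, I., Riedler, M., Ruthmair, M., 2019. Exact approaches for network design problems with relays. INFORMS J. Comput. 31 (1), 171–192.

Leitner, M., Ljubić, I., Riedler, M., Ruthmair, M., 2020. Exact approaches for the directed network design problem with relays. Omega 91, 102005.

Li, X., Aneja, Y., Huo, J., 2012. Using branch-and-price approach to solve the directed network design problem with relays. Omega 40 (5), 672–679.

Marx, D., 2010. Can you beat treewidth? Theory Comput. 6, 85–112.

Mehlhorn, K., 1988. A faster approximation algorithm for the Steiner problem in graphs. Inf. Process. Lett. 27 (3), 125–128.

Raz, R., 1998. A parallel repetition theorem. SIAM J. Comput. 27 (3), 763–803.

Yıldız, B., Karaşan, O.E., Yaman, H., 2018. Branch-and-price approaches for the network design problem with relays. Comput. Oper. Res. 92, 155–169.
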